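# THE EXACT MINIMAX CONSTANT OF ONLINE PAIRWISE REGRESSION LEARNING

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Chen and Sheng bounded the mean squared error of the last iterate of kernel regularized online pairwise learning by $O(\sigma\lambda^{-2}T^{-1/2})$, where $\sigma$ is the scale of their quadratic loss. We determine the best possible bound, including its leading constant. With step sizes $2/(\lambda t)$ the error is at most $(2+o(1))\kappa^2L^2/(\lambda^2T)$, uniformly over all convex $L$-Lipschitz losses, kernels bounded by $\kappa^2$, distributions and regularization parameters. For the quadratic loss $L=\sigma$, and no estimator has a smaller constant. For this loss we also find the limit law of the last iterate. It shows that every other step size $c/(\lambda t)$ with $c>1/2$ has a larger constant, equal to $(3+\sqrt5)/2$ for the usual choice $c=1$.

*2020 Mathematics Subject Classification.* Primary: 68Q32, 62L20; Secondary: 62C20, 90C25.

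*Key words and phrases.* Online pairwise learning, quadratic loss, last iterate, minimax constant, central limit theorem.

## 1. Introduction

Ranking and similarity learning lead to losses that depend on two examples. This paper asks how much accuracy is lost when such a loss is minimized online instead of in one batch.

### 1.1. Online learning algorithms

For losses depending on one example, stochastic gradient descent is well understood. On a $\lambda$-strongly convex risk with bounded gradients, its mean squared distance to the minimizer is $O(1/(\lambda^2T))$ [10]. Steps of size about $2/(\lambda t)$ were combined with weighted averaging in [8]. Limit laws go back to [2, 4], and exact worst-case bounds for proximal stochastic gradient descent were recently obtained in [3]. This theory is built around conditionally unbiased gradient estimates. In pairwise learning old examples are reused, and the resulting bias contributes to the leading term of the error.

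### 1.2. The kernel regularized online pairwise learning algorithm

Let $X\subset\mathbb R^d$ be an infinite compact set, and let $z_t=(x_t,y_t)$, $t\ge1$, be independent with law $\rho$ on $Z=X\times\mathbb R$. Let $K$ be a Mercer kernel on $X^2\times X^2$ whose diagonal is at most $\kappa^2$, and let $\mathcal H_K$ be its pairwise reproducing kernel Hilbert space (PRKHS). Fix a measurable $\delta:\mathbb R^2\to\mathbb R$ and a convex $L$-Lipschitz loss $V:\mathbb R\to\mathbb R$. Write $V'$ for any choice of subgradient. For $\lambda>0$, let $f_\lambda$ minimize $\mathcal E(f)+\frac\lambda2\|f\|_K^2$ over $\mathcal H_K$, where
$$\mathcal E(f)=\iint\big[V(f(x,x')-\delta(y,y'))-V(-\delta(y,y'))\big]\,d\rho(z)\,d\rho(z').$$
The subtracted term makes the risk finite without any assumption on $\delta$. The algorithm starts from $f_1=f_2=0$ and, for $t\geq2$, sets
$$f_{t+1}=f_t-\eta_t\Big(\frac1{t-1}\sum_{j<t}V'\big(f_t(x_t,x_j)-\delta(y_t,y_j)\big)K_{(x_t,x_j)}+\lambda f_t\Big).\tag{1.1}$$

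Guo, Ying and Zhou [5] analyzed the last iterate of such a scheme by Rademacher averages. Wang, Chen and Sheng [14] treated the loss
$$V_\sigma(r)=\sigma^2\big(\sqrt{1+(r/\sigma)^2}-1\big),$$
which they call the quadratic loss. For bounded $\delta$, $\sigma\le1$, $\lambda<1$ and $\eta_t=t^{-\theta}/\lambda$, their Theorems 4.2 and 4.3 give
$$\mathbb E\|f_{T+1}-f_\lambda\|_K^2\le \frac{C\sigma}{\lambda^2T^{\min\{\theta,1/2\}}},\qquad0<\theta\le1,\tag{1.2}$$
where $C$ depends on $\theta$, $\kappa$ and $\sup|\delta|$.

Faster rates are known for related procedures. For strongly convex problems, Kar et al. [7] obtained the order $1/T$, up to logarithms, for averaged iterates. Yang et al. [15] obtained the order $1/T$ for an averaged method that pairs consecutive examples. For least squares, the last iterate is studied in [1, 13, 16], with rates close to $1/T$ in [1]. These results concern orders of magnitude. To our knowledge, neither an optimal constant nor a limit law was known for (1.1).

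Our main result is that $\eta_t=2/(\lambda t)$ gives
$$\mathbb E\|f_{T+1}-f_\lambda\|_K^2\le\big(2+O(T^{-1/16})\big)\frac{\kappa^2L^2}{\lambda^2T},$$
and that the constant $2$ cannot be lowered by any estimator. The remainder involves only an absolute constant, so $\lambda$, $\sigma$ and the kernel may depend arbitrarily on $T$.

Section 2 constructs the extremal kernels, and Section 3 decomposes the gradient noise. The results are stated in Section 4 and proved in Section 5. Constants in $O(\cdot)$ are absolute unless we say otherwise. We usually drop the subscript $K$.

## 2. Pairwise Mercer kernels and PRKHSs

The lower bounds use the following kernels. Take $N\ge2$ distinct points $x^{(1)},\dots,x^{(N)}\in X$ and continuous functions $U_i:X\to[0,1]$ with disjoint supports and $U_i(x^{(i)})=1$. Let $\mathbf n_1,\dots,\mathbf n_N$ be the standard basis of $\mathbb R^N$. For $p^2+q^2=1$ put
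$$\Theta(x,x')=\sum_{i\ne k}\operatorname{sgn}(i-k)\,U_i(x)U_k(x')\,(p\mathbf n_i+q\mathbf n_k).$$

**Proposition 1.** *The function*
$$K((x,x'),(\tilde x,\tilde x'))=\kappa^2\langle\Theta(x,x'),\Theta(\tilde x,\tilde x')\rangle\tag{2.1}$$
*is a pairwise Mercer kernel with diagonal at most $\kappa^2$. The map $K_{(x,x')}/\kappa\mapsto\Theta(x,x')$ extends to a linear isometry from $\mathcal H_K$ into $\mathbb R^N$. If $p=q$, every function in $\mathcal H_K$ is antisymmetric.*

*Proof.* The map $\Theta$ is continuous. At most one of its terms is nonzero at any point, so $\|\Theta\|\le1$. The stated map preserves inner products by (2.1). If $p=q$, then $\Theta(x',x)=-\Theta(x,x')$. ∎

We identify this PRKHS with its image in $\mathbb R^N$. For a probability vector $\pi$ and $M>0$, let $\rho_{\pi,M}$ give mass $\pi_i$ to the point $(x^{(i)},Mi)$.

## 3. The quadratic loss and the gradient noise

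The quadratic loss satisfies
$$V_\sigma'(r)=\frac r{\sqrt{1+(r/\sigma)^2}},\qquad 0<V_\sigma''(r)=\big(1+(r/\sigma)^2\big)^{-3/2}\le1,$$
and $V_\sigma'''$ is bounded. For this loss we always take $L=\sigma$.

For a general $V$, put $\Phi(z,z')=K_{(x,x')}/\kappa$ and $r^*(z,z')=f_\lambda(x,x')-\delta(y,y')$. Then $\|\Phi\|\le1$. The next statement is a version of the general representer theorem [11, Chapter 5].

**Proposition 2.** *There is a measurable $\psi^*:Z^2\to[-1,1]$ such that $L\psi^*\in\partial V(r^*)$ and*
$$g^*:=\mathbb E[\psi^*\Phi]=-\frac{\lambda}{\kappa L}f_\lambda .$$

*Proof.* The measurable selections $\psi$ of $\partial V(r^*)/L$ form a weakly compact convex subset of $L^2(\rho\otimes\rho)$. Hence the vectors $\mathbb E[\psi\Phi]$ form a closed convex set $\mathcal G$. By dominated convergence, the one-sided derivative of $\mathcal E$ at $f_\lambda$ in a direction $h$ is $\kappa L\max_{g\in\mathcal G}\langle g,h\rangle$. By minimality it is at least $-\lambda\langle f_\lambda,h\rangle$. The separation theorem gives $-\lambda f_\lambda/(\kappa L)\in\mathcal G$. ∎

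Hoeffding's decomposition [6] reads
$$\psi^*\Phi=g^*+a(z)+b(z')+\zeta(z,z'),$$
where $a=\mathbb E_{z'}[\psi^*\Phi]-g^*$, $b=\mathbb E_z[\psi^*\Phi]-g^*$, and $\zeta$ has mean zero in each argument. Write $\alpha^2,\beta^2,\omega^2$ for the second moments of $\|a\|,\|b\|,\|\zeta\|$. By orthogonality,
$$\|g^*\|^2+\alpha^2+\beta^2+\omega^2\le1.\tag{3.1}$$
We state the results for the normalized error
$$e_t=\frac\lambda{\kappa L}(f_t-f_\lambda),\qquad m_t^2=\mathbb E\|e_t\|^2.$$
For the quadratic loss we also put
$$\chi=\kappa^2/\lambda,\qquad H=I+\chi\,\mathbb E[V_\sigma''(r^*)\,\Phi\otimes\Phi].$$
Then $I\le H\le(1+\chi)I$, and $H-I$ is compact.

## 4. The performance

Throughout, $T\ge2$.

### 4.1. Convergence analysis

We first describe the error for a fixed problem. Write $h^{\otimes2}=h\otimes h$.

**Theorem 4.1.** *Let $V=V_\sigma$. In both cases below, $T^{\theta/2}e_{T+1}$ converges in law in $\mathcal H_K$ to a centered Gaussian vector with covariance $\Sigma$, and $T^\theta m_{T+1}^2\to\operatorname{tr}\Sigma$.*

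*(i) If $\eta_t=t^{-\theta}/\lambda$ with $0<\theta<1$, then*
$$\Sigma=\int_0^\infty\mathbb E\big[(\exp(-sH)a(z))^{\otimes2}\big]\,ds.$$

*(ii) If $\eta_t=\min\{1,c/t\}/\lambda$ with $c>1/2$, and $\theta=1$, then*
$$\Sigma=\int_0^1\mathbb E\big[(A(s)a(z)+B(s)b(z))^{\otimes2}\big]\,ds,\qquad A(s)=c\,s^{cH-I},\quad B(s)=\int_s^1\frac{A(r)}r\,dr.$$

**Corollary 1.** *Fix $\kappa,\lambda,\sigma$. The supremum of $\operatorname{tr}\Sigma$ over $K,\delta,\rho$ is $1/2$ in case (i). In case (ii) it is*
$$\Lambda(c)=\frac{c\big(c+2+\sqrt{(c-2)^2+4}\big)}{2(2c-1)}\ \ge\ 2+\frac{(c-2)^2}{2(2c-1)}.$$
*In particular $\Lambda(1)=(3+\sqrt5)/2$, and the unique minimum of $\Lambda$ is $\Lambda(2)=2$.*

### 4.2. Learning rates

The next two theorems hold for every convex $L$-Lipschitz loss and all $K,\delta,\rho,\lambda$. The first concerns the step sizes in (1.2).

**Theorem 4.2.** *Let $\eta_t=t^{-\theta}/\lambda$ with $0<\theta\le1$. Then $m_{T+1}^2\le11\,T^{-\theta}$. If $\theta<1$, then also $m_{T+1}^2\le(\frac12+o(1))T^{-\theta}$, where $o(1)$ depends only on $\theta$ and $T$.*

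By Corollary 1 the constant $1/2$ is best possible. We now state the main result.

**Theorem 4.3.** *There is an absolute constant $C$ such that algorithm (1.1) with $\eta_t=2/(\lambda t)$ satisfies*
$$\mathbb E\|f_{T+1}-f_\lambda\|_K^2\le\frac{\kappa^2L^2}{\lambda^2}\min\Big\{\frac4{T-1},\ \frac{2+CT^{-1/16}}T\Big\}.$$

**Theorem 4.4.** *Suppose that $V'(r)\to\pm L$ as $r\to\pm\infty$, as holds for $V_\sigma$, and let $\delta(y,y')=y-y'$. For all $\kappa,\lambda,T$ there are a kernel (2.1) with $p=q$ and a number $M$ such that every $\mathcal H_K$-valued estimator $\hat f$ based on $z_1,\dots,z_T$ satisfies*
$$\sup_\pi\ \mathbb E_{\rho_{\pi,M}}\|\hat f-f_\lambda\|_K^2\ge\frac{\kappa^2L^2}{\lambda^2}\cdot\frac{2-CT^{-2/5}}T.$$
*Here $C$ is an absolute constant.*

For the quadratic loss, the same step sizes also adapt to the components of the noise.

**Theorem 4.5.** *Let $V=V_\sigma$ and $\eta_t=2/(\lambda t)$. Then*
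$$m_{T+1}^2\le\frac{2(\alpha^2+\beta^2)}T+\frac{4\omega^2+16\chi\alpha^2}{T^2}+\frac{32\big((1+\chi)^2+\chi(1+\log T)\big)}{T^3}.$$

### 4.3. Further discussions

- Compared with (1.2), the exponent no longer saturates at $1/2$, the factor $\sigma$ becomes $\sigma^2$, and $\delta$ may be unbounded. Theorems 4.3 and 4.4 identify the minimax error for the quadratic loss as $(2+o(1))\kappa^2\sigma^2/(\lambda^2T)$. When $a=b=0$, Theorem 4.5 gives the order $T^{-2}$.

- For the batch minimizer, strong convexity and Hoeffding's variance bound for U-statistics [6] give the upper bound $2\kappa^2L^2/(\lambda^2T)$. So in the worst case the last online iterate loses nothing to first order. Theorem 4.1 explains the choice $c=2$. When $H=I$ it gives $A(s)+B(s)=2I$, so early and late examples receive the same total weight.

- The main difficulty in Theorem 4.3 is to pass from $4$ to $2$. The new example contributes noise at $f_t$, while the old examples are controlled at $f_\lambda$. Without smoothness the two gradients need not be close, so (3.1) does not bound the sum of the two contributions. Lemma 5.4 and a splitting of $\mathcal H_K$ into three subspaces overcome this.

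- The kernel and the output range in Theorem 4.4 depend on $T$. Corollary 1 takes the limit in $T$ before the supremum, and we do not determine the constant for the opposite order when $c\ne2$. We do not claim that the remainder exponents $1/16$ and $2/5$ are optimal.

## 5. Proofs

Put $\gamma_t=\lambda\eta_t$, which lies in $(0,1]$ for $t\geq2$. Let $\mathbb E_t$ denote conditional expectation given $z_1,\dots,z_{t-1}$. For $j<t$ write
$$\Phi_{tj}=\Phi(z_t,z_j),\qquad\psi_{tj}=\frac{V'(f_t(x_t,x_j)-\delta(y_t,y_j))}L,\qquad\Delta_{tj}=\psi_{tj}-\psi^*(z_t,z_j),$$
$$g_t=\frac1{t-1}\sum_{j<t}\psi_{tj}\Phi_{tj},\qquad G_t=\frac1{t-1}\sum_{j<t}\Delta_{tj}\Phi_{tj},\qquad\bar b_t=\frac1{t-1}\sum_{j<t}b(z_j).$$
Then $\|g_t\|\le1$ and $|\Delta_{tj}|\le2$. By Proposition 2, algorithm (1.1) becomes
$$e_2=g^*,\qquad e_{t+1}=(1-\gamma_t)e_t-\gamma_t(g_t-g^*).\tag{5.1}$$
Moreover $g_t-g^*=\xi_t+G_t$, where $\xi_t=a(z_t)+\bar b_t+\frac1{t-1}\sum_{j<t}\zeta(z_t,z_j)$. Independence and orthogonality give
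$$\mathbb E_t\xi_t=\bar b_t,\qquad\mathbb E\|\bar b_t\|^2=\frac{\beta^2}{t-1},\qquad\mathbb E\|\xi_t\|^2=\alpha^2+\frac{\beta^2+\omega^2}{t-1}.\tag{5.2}$$
For i.i.d. centered vectors $h_j$ in a Hilbert space, expanding the fourth power gives
$$\mathbb E\Big\|\sum_{j\le n}h_j\Big\|^4\le n\,\mathbb E\|h_1\|^4+3n(n-1)(\mathbb E\|h_1\|^2)^2.\tag{5.3}$$
Since $\|b\|\le2$ and $\beta\le1$, we have $\mathbb E\|b\|^4\le4$ and $\mathbb E\|\bar b_t\|^4\le4/(t-1)^2$.

### 5.1. Some lemmas

The first lemma is a form of Chung's lemma [2].

**Lemma 5.1.** *Take the step sizes of Theorem 4.1. Put $\nu=0$ in case (i) and $\nu=1/c$ in case (ii). Let $k>0$ and $\mu>k\nu$, and suppose that for large $t$ a real sequence satisfies*
$$w_{t+1}\le\big(1-(\mu+o(1))\gamma_t\big)w_t+(B+o(1))\gamma_t^{k+1}.$$
*Then $\limsup w_t/\gamma_t^k\le B/(\mu-k\nu)$. If the recursion is an equality, then $w_t/\gamma_t^k$ converges to this value.*

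*Proof.* We have $\gamma_t/\gamma_{t+1}=1+(\nu+o(1))\gamma_t$. So $\tilde w_t=w_t/\gamma_t^k-B/(\mu-k\nu)$ satisfies
$$\tilde w_{t+1}\le\big(1-(\mu-k\nu+o(1))\gamma_t\big)\tilde w_t+o(\gamma_t).$$
Since $\sum\gamma_t=\infty$, its positive part tends to zero. In the case of equality the same applies to $-\tilde w_t$. ∎

Define
$$\phi(s;z,z')=\frac\lambda{\kappa^2L^2}\Big[V\Big(r^*+\frac{\kappa^2L}\lambda s\Big)-V(r^*)\Big]-\psi^*s.$$
As a function of $s$, it is convex, nonnegative and $2$-Lipschitz, and it vanishes at $0$.

**Lemma 5.2.** *Let $s=\langle e_t,\Phi_{tj}\rangle$ and $\phi=\phi(\cdot\,;z_t,z_j)$. For every real $s'$,*
$$0\le\phi(s)\le\Delta_{tj}s,\qquad|\Delta_{tj}s'|\le2\Delta_{tj}s+2\phi(s')-\Delta_{tj}s'.\tag{5.4}$$
*Consequently $D_t:=\mathbb E\langle e_t,G_t\rangle\ge0$, and*
$$\mathbb E_t\langle e_t,g_t-g^*\rangle\ge\langle e_t,\bar b_t\rangle,\qquad\mathbb E\langle e_t,g_t-g^*\rangle=\mathbb E\langle e_t,\bar b_t\rangle+D_t.\tag{5.5}$$

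*Proof.* The number $\Delta_{tj}$ is a subgradient of $\phi$ at $s$, so $\Delta_{tj}s'\le\Delta_{tj}s-\phi(s)+\phi(s')$. Taking $s'=0$ gives the first claim. It follows that $(\Delta_{tj}s')_+\le\Delta_{tj}s+\phi(s')$, and $|r|=2r_+-r$ gives the second claim. The first claim implies $\langle e_t,G_t\rangle\ge0$, so (5.5) follows from (5.2). ∎

In the next two lemmas $\gamma_t=2/t$ and $T$ is fixed. Let $(\tau,J)$ be uniform on $\{(t,j):1\le j<t\le T\}$ and independent of the sample. Then $(z_\tau,z_J)$ has law $\rho\otimes\rho$, and
$$\mathbb P(\tau=t)=\frac{2(t-1)}{T(T-1)},\qquad\mathbb E\frac1{\tau-1}=\frac2T.$$
In expressions involving this random pair, $\Phi,\psi,\psi^*,\Delta$ denote their values at $(\tau,J)$.

**Lemma 5.3.** *We have $\mathbb E[\Delta\Phi]=-\mathbb Ee_{T+1}$ and*
$$\frac T2m_{T+1}^2=\mathbb E\|g_\tau-g^*\|^2-\mathbb E\Big[(\tau-2)\Big(\frac14\|e_\tau\|^2+\langle e_\tau,\bar b_\tau\rangle+D_\tau\Big)\Big],\tag{5.6}$$
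$$\mathbb E\|g_\tau-g^*\|^2\le\mathbb E\|g_\tau\|^2-\|g^*\|^2+2\|g^*\|m_{T+1}.\tag{5.7}$$
*Furthermore, $m_{T+1}^2\le4/(T-1)$ and $\mathbb ED_\tau\le28/T$.*

*Proof.* By (5.1),
$$t(t-1)e_{t+1}=(t-1)(t-2)e_t-2(t-1)(g_t-g^*).$$
Summing over $t$ gives $\mathbb Ee_{T+1}=g^*-\mathbb Eg_\tau=-\mathbb E[\Delta\Phi]$. Expanding the square now gives (5.7).

Next, (5.1) and (5.5) imply
$$t^2m_{t+1}^2-(t-2)^2m_t^2=4\mathbb E\|g_t-g^*\|^2-4(t-2)\big(\mathbb E\langle e_t,\bar b_t\rangle+D_t\big).\tag{5.8}$$
Put $w_t=t^2(t-1)m_{t+1}^2$, so that $w_1=0$. The left side of (5.8), multiplied by $t-1$, equals $w_t-w_{t-1}+(t-1)(t-2)m_t^2$. Summing over $2\le t\le T$ and dividing by $2T(T-1)$ proves (5.6).

We have $-\frac14\|e_\tau\|^2-\langle e_\tau,\bar b_\tau\rangle\le\|\bar b_\tau\|^2$. By (5.2) and (3.1), $\mathbb E[(\tau-2)\|\bar b_\tau\|^2]\le\beta^2\le1-\|g^*\|^2$. Hence
$$\frac T2m_{T+1}^2\le2-2\|g^*\|^2+2\|g^*\|m_{T+1}\le2+\frac12m_{T+1}^2.$$
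This gives $m_{T+1}^2\le4/(T-1)$. As $T$ is arbitrary, $(t-2)m_t^2\le4$ for all $t\ge2$.

Finally, the left sides of (5.8) have a nonnegative sum over $2\le t\le T$. Therefore
$$\sum_{t=2}^T(t-2)D_t\le\sum_{t=2}^T\Big(4+\frac{(t-2)m_t}{\sqrt{t-1}}\Big)\le6(T-1).$$
Since $D_2\le2$, and $t-1\le2(t-2)$ for $t\ge3$, we get $\sum_{t=2}^T(t-1)D_t\le14(T-1)$. This is the last claim. ∎

The following lemma is the key estimate. It says that the subgradients at $f_\tau$ and $f_\lambda$ can differ substantially only on pairs whose features are almost orthogonal to an independent copy of the error.

**Lemma 5.4.** *Let $v=e_\tau/\max\{T^{-1/2},\|e_\tau\|\}$ and $S=\mathbb E[v\otimes v]$. Then*
$$\mathbb E\big[\Delta^2\langle\Phi,S\Phi\rangle\big]=O(T^{-1/2}).$$

*Proof.* Put $u=v/\sqrt T$. Let $u'$ be a copy of $u$ that is independent of the sample and of $(\tau,J)$, and set $s'=\langle u',\Phi\rangle$. Since $|\Delta s'|\le2T^{-1/2}$,
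$$\mathbb E\big[\Delta^2\langle\Phi,S\Phi\rangle\big]=T\,\mathbb E(\Delta s')^2\le2\sqrt T\,\mathbb E|\Delta s'|.$$
It suffices to prove $\mathbb E|\Delta s'|=O(1/T)$. Define
$$F(h)=\iint\phi(\langle h,\Phi(z,z')\rangle;z,z')\,d\rho(z)\,d\rho(z').$$
By (5.4), independence and Lemma 5.3,
$$\mathbb E|\Delta s'|\le2\mathbb ED_\tau+2\mathbb EF(u)+\langle\mathbb Ee_{T+1},\mathbb Eu\rangle\le2\mathbb EF(u)+O(1/T).$$

To bound $\mathbb EF(u)$, put
$$F_t(h)=\frac1{t-1}\sum_{j<t}\int\phi(\langle h,\Phi(z,z_j)\rangle;z,z_j)\,d\rho(z).$$
This function is convex, nonnegative and zero at the origin. The vector $u$ lies on the segment from $0$ to $e_\tau$, so $F_\tau(u)\le F_\tau(e_\tau)$. Since $z_t$ is independent of the past, (5.4) gives $\mathbb EF_t(e_t)\le D_t$.

We compare $F_t$ with $F$ by the symmetrization of expectations used in [5, 7, 14]. Let $\epsilon_j$ be independent random signs. The contraction inequality [9] states that
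$$\mathbb E\sup_h\sum_j\epsilon_j\phi_j(l_j(h))\le2\,\mathbb E\sup_h\sum_j\epsilon_jl_j(h)$$
for real functions $l_j$ and $2$-Lipschitz functions $\phi_j$. Symmetrize in $z_1,\dots,z_{t-1}$, move the integral over $z$ outside the supremum, and apply this inequality. The result is
$$\mathbb E\sup_{\|h\|\le T^{-1/2}}\big(F(h)-F_t(h)\big)\le\frac4{(t-1)\sqrt T}\,\mathbb E\Big\|\sum_{j<t}\epsilon_j\Phi(z,z_j)\Big\|\le\frac4{\sqrt{T(t-1)}}.$$
Since $\|u\|\le T^{-1/2}$, averaging over $\tau$ gives $\mathbb EF(u)\le\mathbb ED_\tau+4\sqrt2/T=O(1/T)$. ∎

The last lemma describes the examples of Section 2.

**Lemma 5.5.** *Let $V$ and $\delta$ be as in Theorem 4.4, let $K$ be the kernel (2.1), and let $\rho=\rho_{\pi,M}$. As $M\to\infty$, uniformly in $\pi$,*
$$\frac\lambda{\kappa L}f_\lambda\to(p+q)\sum_i\pi_i(1-\pi_i)\mathbf n_i.$$
*If $\pi$ is uniform and $\bar{\mathbf n}=\frac1N\sum_i\mathbf n_i$, the values of $a$ and $b$ at the $i$th atom tend respectively to*
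$$-\Big(p-\frac{p+q}N\Big)(\mathbf n_i-\bar{\mathbf n})\qquad\text{and}\qquad-\Big(q-\frac{p+q}N\Big)(\mathbf n_i-\bar{\mathbf n}).$$
*If $V=V_\sigma$, then also $H\to I$.*

*Proof.* Proposition 2 gives $|f_\lambda(x,x')|\le\kappa^2L/\lambda$. At the pair of atoms $(i,k)$, the residual $r^*$ therefore differs from $-M(i-k)$ by at most this constant. Also $\Phi=0$ when $i=k$. Hence
$$\psi^*\Phi\to-\mathbf 1_{\{i\ne k\}}(p\mathbf n_i+q\mathbf n_k)$$
uniformly in $\pi$. Averaging over both indices, or over one of them, gives the stated limits. The last claim holds because $V_\sigma''$ vanishes at infinity. ∎

### 5.2. Proofs of main results

**Proof of Theorem 4.1.** In this proof constants may depend on the problem and on $c,\theta$. Note that $\nu<2$ in Lemma 5.1, and that $1/t=O(\gamma_t)$.

*(a) Fourth moments.* Write $\|e_{t+1}\|^2=(1-\gamma_t)^2\|e_t\|^2+\Xi_t$. By (5.1) and (5.5),
$$\mathbb E_t\Xi_t\le2\gamma_t\|e_t\|\|\bar b_t\|+4\gamma_t^2,\qquad|\Xi_t|\le4\gamma_t\|e_t\|+4\gamma_t^2.$$
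Squaring and taking expectations gives
$$\mathbb E\|e_{t+1}\|^4\le(1-\gamma_t)^4\mathbb E\|e_t\|^4+4\gamma_t\mathbb E\big[\|e_t\|^3\|\bar b_t\|\big]+40\gamma_t^2m_t^2+32\gamma_t^4.$$
Fix $\epsilon\in(0,4-2\nu)$. By Young's inequality and (5.3), the last three terms sum to at most $\epsilon\gamma_t\mathbb E\|e_t\|^4+O(\gamma_t^3)$. Lemma 5.1 with $k=2$ gives $\mathbb E\|e_t\|^4=O(\gamma_t^2)$.

*(b) Linearization.* Put $\varrho_t=g_t-g^*-a(z_t)-\bar b_t-(H-I)e_t$. Taylor's formula gives
$$\Delta_{tj}=\chi V_\sigma''(r^*(z_t,z_j))\langle e_t,\Phi_{tj}\rangle+O(\|e_t\|^2).$$
Thus $\mathbb E\|\varrho_t\|^2=O(\gamma_t)$, and $\mathbb E_t\varrho_t=(H_t-H)e_t+O(\|e_t\|^2)$, where
$$H_t=I+\frac\chi{t-1}\sum_{j<t}\int V_\sigma''(r^*(z,z_j))\,\Phi(z,z_j)^{\otimes2}\,d\rho(z).$$
The operator $H_t-H$ is an average of bounded, centered, i.i.d. Hilbert–Schmidt operators. By (5.3), part (a) and the Cauchy–Schwarz inequality, $\mathbb E\|\mathbb E_t\varrho_t\|^2=O(\gamma_t^2)$.

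Define $\tilde e_2=0$ and $\tilde e_{t+1}=(I-\gamma_tH)\tilde e_t-\gamma_t(a(z_t)+\bar b_t)$. Then
$$e_{t+1}-\tilde e_{t+1}=(I-\gamma_tH)(e_t-\tilde e_t)-\gamma_t\varrho_t.$$
For large $t$ we have $\|I-\gamma_tH\|\le1-\gamma_t$, so $w_t=\mathbb E\|e_t-\tilde e_t\|^2$ satisfies
$$w_{t+1}\le(1-\gamma_t)^2w_t+O\big(\gamma_t^2\sqrt{w_t}+\gamma_t^3\big).$$
Since $2\gamma_t^2\sqrt{w_t}\le\gamma_t^{3/2}w_t+\gamma_t^{5/2}$, Lemma 5.1 gives $w_t=o(\gamma_t)$. It remains to treat
$$\tilde e_{T+1}=-\sum_{t=2}^TA_t\big(a(z_t)+\bar b_t\big),\qquad A_t=\gamma_t\prod_{l=t+1}^T(I-\gamma_lH).$$

We use the following criterion for sums of independent centered vectors. Suppose that the summands are uniformly bounded by $o(1)$, and that the entries and the trace of the covariance converge to those of $\Sigma$. Then the sums converge in law to $N(0,\Sigma)$. Indeed, Lindeberg's theorem applies to any finite set of coordinates, and convergence of the trace makes the remaining coordinates uniformly small in mean square.

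*(c) Case (i).* By Lemma 5.1 with $k=1/2$, the $L^2$ norm of $\sum_tA_t\bar b_t$ is $o(\sqrt{\gamma_T})$. The same lemma gives $\sum_t\|A_t\|^2=O(\gamma_T)$ and $\sum_t\|A_t\|^4=O(\gamma_T^3)$. In particular $\max_t\|A_t\|=o(\sqrt{\gamma_T})$.

Take an orthonormal eigenbasis of $H$ with eigenvalues $h_i$, and let $a_i$ be the coordinates of $a$. The $(i,k)$ covariance entry of $\sum_tA_ta(z_t)$ is $w_{T+1}\mathbb E[a_ia_k]$, where now
$$w_2=0,\qquad w_{t+1}=(1-\gamma_th_i)(1-\gamma_th_k)w_t+\gamma_t^2.$$
After division by $\gamma_T$, this entry tends to $\mathbb E[a_ia_k]/(h_i+h_k)$, which is the corresponding entry of $\Sigma$. The traces converge by dominated convergence, so the criterion applies.

*(d) Case (ii).* Put $A_1=0$ and $B_j=\sum_{t=j+1}^TA_t/(t-1)$. Then
$$\tilde e_{T+1}=-\sum_{j=1}^T\big(A_ja(z_j)+B_jb(z_j)\big),$$
and the summands are independent. For large $t$,
$$\prod_{l=t+1}^T(1-ch/l)=(t/T)^{ch}(1+O(1/t))$$
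uniformly in $T\ge t$ and $h\in[1,1+\chi]$. Fix $\iota$ with $\max\{0,1-c\}<\iota<1/2$. It follows that $\|TA_j\|+\|TB_j\|=O((j/T)^{-\iota})$. It also follows that $TA_{\lceil sT\rceil}\to A(s)$ and $TB_{\lceil sT\rceil}\to B(s)$ in operator norm for $0<s<1$. By dominated convergence, the covariance of $\sqrt T\tilde e_{T+1}$ tends to $\Sigma$ in trace norm. Its summands are $O(T^{\iota-1/2})$, so the criterion applies again. ∎

**Proof of Corollary 1.** In case (i), $\operatorname{tr}\Sigma=\frac12\mathbb E\langle a,H^{-1}a\rangle\le\frac12$.

In case (ii), put $A^\circ(s)=cs^{c-1}$ and $B^\circ(s)=\int_s^1A^\circ(r)\,dr/r$. Since $H\ge I$, these functions dominate $\|A(s)\|$ and $\|B(s)\|$. Hence
$$\operatorname{tr}\Sigma\le\int_0^1(\alpha A^\circ+\beta B^\circ)^2\,ds=\frac c{2c-1}\big(c\alpha^2+2\alpha\beta+2\beta^2\big).$$
The largest eigenvalue of this quadratic form is $\Lambda(c)$, and $\alpha^2+\beta^2\le1$. The value of the form at $(1,1)/\sqrt2$ is $2+(c-2)^2/(4c-2)$, which gives the stated inequality for $\Lambda(c)$.

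For sharpness, apply Lemma 5.5 with uniform $\pi$, letting first $M\to\infty$ and then $N\to\infty$. In case (i) take $(p,q)=(1,0)$, so that $\operatorname{tr}\Sigma\to1/2$. In case (ii), $\operatorname{tr}\Sigma\to\int_0^1(pA^\circ+qB^\circ)^2ds$, and we take $(p,q)$ to be a leading unit eigenvector. ∎

**Proof of Theorem 4.2.** Put $\gamma_1=1$. Since $t^\theta-(t-1)^\theta\le1$,
$$\gamma_t-\gamma_t^2\le(1-\gamma_t)\gamma_{t-1}\le\gamma_t.\tag{5.9}$$
We have $m_2^2\le1$. Suppose that $m_t^2\le11\gamma_{t-1}$. Then (5.1), (5.5) and $1/(t-1)\le\gamma_{t-1}$ give
$$m_{t+1}^2\le(1-\gamma_t)^2m_t^2+\frac{2\gamma_t(1-\gamma_t)m_t}{\sqrt{t-1}}+4\gamma_t^2\le11\gamma_t(1-\gamma_t)+(2\sqrt{11}+4)\gamma_t^2\le11\gamma_t.$$
The first claim follows by induction.

Let $\theta<1$ and $\hat e_t=e_t-\gamma_{t-1}g^*$, so that $\hat e_{t+1}=(1-\gamma_t)e_t-\gamma_tg_t$. By (5.5) and $\|g_t\|\le1$,
$$\mathbb E\|\hat e_{t+1}\|^2\le\mathbb E\|(1-\gamma_t)e_t-\gamma_tg^*\|^2+\frac{2\gamma_tm_t}{\sqrt{t-1}}+\gamma_t^2.$$
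By (5.9), the vector in the first term is within $\gamma_t^2$ of $(1-\gamma_t)\hat e_t$. Let $w_t$ be the supremum of $\mathbb E\|\hat e_t\|^2$ over all problems. The first claim and $t\gamma_t\to\infty$ give
$$w_{t+1}\le(1-\gamma_t)^2w_t+(1+o(1))\gamma_t^2.$$
Lemma 5.1 yields $\limsup w_t/\gamma_t\le1/2$. Finally, $m_t\le\sqrt{w_t}+\gamma_{t-1}$. ∎

**Proof of Theorem 4.3.** The bound $4/(T-1)$ is part of Lemma 5.3. For the other bound put $\varepsilon=T^{-1/16}$ and $\Gamma=\mathbb E[b\otimes b]$, and take $v$ and $S$ from Lemma 5.4. Define three projections:

- $P$ is the spectral projection of $S$ for $[\varepsilon^6,\infty)$;
- $R$ is the spectral projection of $(I-P)\Gamma(I-P)$ for $[\varepsilon^2,\infty)$;
- $Q=I-P-R$.

Their ranges are mutually orthogonal. We have $P\le\varepsilon^{-6}S$ and $\|RSR\|\le\varepsilon^6$. Also $\operatorname{rank}R\le\varepsilon^{-2}$, because $\operatorname{tr}\Gamma\le1$. Together with Lemma 5.4 and $T^{-1/2}=\varepsilon^8$, these facts give
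$$\mathbb E\big[\Delta^2\|P\Phi\|^2\big]=O(\varepsilon^2),\qquad\mathbb E\|Rv\|^2\le\varepsilon^4,\qquad\|Q\Gamma Q\|\le\varepsilon^2.\tag{5.10}$$

*(a) The old examples contribute little on the range of $R$.* We have
$$(\tau-2)|\langle e_\tau,R\bar b_\tau\rangle|\le\|Rv\|\cdot\Big(\sqrt{\tau-2}\,\max\{T^{-1/2},\|e_\tau\|\}\Big)\cdot\Big(\sqrt{\tau-2}\,\|\bar b_\tau\|\Big).$$
The first factor has $L^4$ norm at most $\varepsilon$, by (5.10) and $\|v\|\le1$. The second has $L^2$ norm at most $\sqrt5$, since $(t-2)m_t^2\le4$. The third has $L^4$ norm at most $\sqrt2$, by (5.3). By Hölder's inequality, the product has expectation at most $\sqrt{10}\,\varepsilon$.

For the remaining part of $\bar b_\tau$ we use
$$-\tfrac14\|e_\tau\|^2-\langle e_\tau,(P+Q)\bar b_\tau\rangle\le\|(P+Q)\bar b_\tau\|^2$$
and $\mathbb E[(\tau-2)\|(P+Q)\bar b_\tau\|^2]\le\mathbb E\|(P+Q)b\|^2$. Insert these estimates and (5.7) into (5.6). Since $D_\tau\ge0$ and $m_{T+1}=O(T^{-1/2})$, we obtain
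$$\frac T2m_{T+1}^2\le W+O(\varepsilon),\qquad W:=\mathbb E\|g_\tau\|^2+\mathbb E\|Pb\|^2+\mathbb E\|Qb\|^2.\tag{5.11}$$

*(b) We show that $W\le1+O(\varepsilon)$.* Write $b_J=b(z_J)$. Averaging over $J$ gives $\mathbb E\|g_\tau\|^2=\mathbb E[\psi\langle\Phi,g_\tau\rangle]$. Integrating over $z_\tau$ and using $\mathbb Eb=0$ gives
$$\mathbb E\|(P+Q)b\|^2=\mathbb E[\psi^*\langle\Phi,(P+Q)b_J\rangle].$$
Since $\psi^*=\psi-\Delta$, it follows that
$$W=\mathbb E\big\langle\Phi,\ \psi(g_\tau+Pb_J)+\psi^*Qb_J\big\rangle-\mathbb E\big[\Delta\langle P\Phi,b_J\rangle\big].$$
The last term is $O(\varepsilon)$ by (5.10) and the Cauchy–Schwarz inequality. In the first term use $\|\Phi\|,|\psi|,|\psi^*|\le1$ and $PQ=0$. This gives
$$W\le\Big(W+2\mathbb E\langle g_\tau,Pb_J\rangle+2\mathbb E|\langle g_\tau,Qb_J\rangle|\Big)^{1/2}+O(\varepsilon).\tag{5.12}$$

We estimate both cross terms by averaging over $J$, given $\tau$ and the sample. First,
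$$|\mathbb E\langle g_\tau,Pb_J\rangle|=|\mathbb E\langle g_\tau,P\bar b_\tau\rangle|\le\sqrt{2/T}.$$
Second, let $\Gamma_t=\frac1{t-1}\sum_{j<t}b(z_j)^{\otimes2}$. Then $\mathbb E\|\Gamma_t-\Gamma\|_{\rm HS}^2\le4/(t-1)$, and by (5.10),
$$\mathbb E\langle g_\tau,Qb_J\rangle^2=\mathbb E\langle Qg_\tau,\Gamma_\tau Qg_\tau\rangle\le\|Q\Gamma Q\|+\mathbb E\|\Gamma_\tau-\Gamma\|_{\rm HS}\le\varepsilon^2+\sqrt{8/T}.$$
So (5.12) becomes $W\le\sqrt{W+O(\varepsilon)}+O(\varepsilon)$. The inequality $\sqrt s\le(1+s)/2$ now gives $W\le1+O(\varepsilon)$. By (5.11), $Tm_{T+1}^2\le2+O(T^{-1/16})$. ∎

**Proof of Theorem 4.4.** We reduce to multinomial estimation with a Dirichlet prior, a classical device (see [12]). Take $N=\lceil T^{3/5}\rceil$ and $p=q=1/\sqrt2$, and write $\pi^{(2)}=(\pi_i^2)_{i\le N}$. By Lemma 5.5 we can choose $M$ so that
$$\Big\|\frac\lambda{\kappa L}f_\lambda-\sqrt2\,(\pi-\pi^{(2)})\Big\|\le\frac1T\quad\text{for all }\pi.$$

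Give $\pi$ the uniform prior on the simplex. Then
$$\mathbb E\|\pi\|^2=\frac2{N+1},\qquad\mathbb E\|\pi^{(2)}\|^2=\frac{24}{(N+1)(N+2)(N+3)}\le\frac{24}{N^3}.$$
The sample amounts to $T$ independent draws from $\pi$, so the posterior is a Dirichlet law of total mass $N+T$. Let $\hat\pi$ be its mean, and let $\mathcal B=\mathbb E\|\pi-\hat\pi\|^2$ be the Bayes risk. The Dirichlet variance formula gives
$$\mathcal B=\frac{1-\mathbb E\|\hat\pi\|^2}{N+T+1},$$
and orthogonality gives $\mathbb E\|\hat\pi\|^2=2/(N+1)-\mathcal B$. Therefore
$$\mathcal B=\frac{N-1}{(N+1)(N+T)}=\frac{1-O(T^{-2/5})}T.$$
Regarded as an estimator of $\pi$, the vector $\lambda\hat f/(\sqrt2\kappa L)$ has average risk at least $\mathcal B$. By the triangle inequality in $L^2$,
$$\frac\lambda{\kappa L}\sup_\pi\big(\mathbb E_{\rho_{\pi,M}}\|\hat f-f_\lambda\|^2\big)^{1/2}\ge\sqrt{2\mathcal B}-\sqrt{\frac{48}{N^3}}-\frac1T=\sqrt{\frac2T}\,\big(1-O(T^{-2/5})\big).$$
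The claim follows on squaring when the right side is positive. Otherwise it is trivial for large enough $C$. ∎

**Proof of Theorem 4.5.** Since $0\le V_\sigma''\le1$, we have $\Delta_{tj}^2\le\chi\Delta_{tj}\langle e_t,\Phi_{tj}\rangle$. Jensen's inequality then gives $\mathbb E\|G_t\|^2\le\chi D_t$. If $t-2\ge2\chi$, then $t\geq3$ and
$$\|\xi_t+G_t\|^2\le\frac{t-2}{t-2-\chi}\|\xi_t\|^2+\frac{t-2}\chi\|G_t\|^2.$$
For these $t$ we conclude that
$$\mathbb E\|g_t-g^*\|^2-(t-2)D_t\le\Big(1+\frac{4\chi}{t-1}\Big)\mathbb E\|\xi_t\|^2.$$
For the other $t$ the left side is at most $4$. Insert this into (5.6), complete the square as in Lemma 5.3, and use (5.2). We find
$$\frac T2m_{T+1}^2\le\alpha^2+\beta^2+(\omega^2+4\chi\alpha^2)\,\mathbb E\frac1{\tau-1}+4\chi\,\mathbb E\frac1{(\tau-1)^2}+4\,\mathbb P(\tau<2\chi+2).$$
The theorem follows from
$$\mathbb E\frac1{\tau-1}=\frac2T,\qquad\mathbb E\frac1{(\tau-1)^2}\le\frac{4(1+\log T)}{T^2},\qquad\mathbb P(\tau\le s)\le\frac{s^2}{T^2}.\qquad∎$$
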